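# THE LEAST EXPECTED WAVE RESISTANCE OF A SUBMERGED HULL OF ARBITRARY SHAPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the expected wave resistance of a hull of volume $V$ can be when its speed is random. The thin-ship assumption is dropped. The resistance is that of the three-dimensional Neumann–Kelvin problem in deep water, and the hull is any submerged Lipschitz body in a bounding box, possibly disconnected and arbitrarily close to the surface. Let the Kelvin wave number be uniform on $[\omega,2\omega]$, with $\omega$ bounded away from $0$. For small $V$, we prove that the infimum is $\rho gV^2e^{-E}$, where $E$ lies between two constant multiples of $\omega+\sqrt{\omega\log(1/V)}$. The lower bound holds for every volume. The upper bound is reached by a ball surrounded by tilted vanes. We also bound the integral of the resistance over all speeds from below by a difference of added masses. Finally, for a box which does not touch the surface, the number of waveless speeds in a compact range is bounded independently of the hull.

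**Keywords:** wave resistance, Neumann–Kelvin problem, robust shape optimization, probability distribution, added mass, Herglotz function.

**Mathematics Subject Classification:** 76B20, 49Q10, 49J55, 30E20.

## 1. Introduction

This paper is concerned with the limits of wave cancellation in ship design. A bulb, an appendage or a second hull can be tuned so that its waves cancel those of the main hull at one speed. A ship is operated at many speeds, however, and we would like to know how much cancellation is possible on average, whatever the device.

The available theory is based on Michell's formula [14], in which a thin hull is described by a nonnegative function and the resistance is a quadratic form. Krein proved that this form is positive for every ship of finite length (see [9] and [6, Section 3.4]). Dambrine, Pierre and Rousseaux [6] minimized its sum with a viscous term, and the support of the hull was optimized in [4, 5]. Zerrouq and Pierre [20] then took the speed to be a random variable, and proved that the expected total resistance has a minimizer.

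Krein's theorem uses the fact that the dipole density of a thin ship has a sign and does not depend on the flow. Both properties are lost in the Neumann–Kelvin problem, where the impermeability condition is imposed on the actual hull. Bodies with no waves at a design speed have been sought for a long time (see, e.g., Tuck [18]), and we know of no lower bound for this model which is independent of the shape.

We show that the random speed of [20] provides such a bound, and that this bound has the right order. Take a bounding box of unit size. Let $\alpha=g/U^2$ be the Kelvin wave number at speed $U$, and set

$$\Lambda(\omega,V)=\omega+\sqrt{\omega\log(3/V)}. \tag{1.1}$$

Assume that $\alpha$ is uniformly distributed on $[\omega,2\omega]$, with $\omega\ge\omega_0>0$. Our main result (Theorem 5.2) states that, for $V$ small enough,

$$\rho gV^2e^{-C\Lambda(\omega,V)}\ \le\ \inf_{|B|=V}\mathbb E\,[R_{wave}(B)]\ \le\ \rho gV^2e^{-c\Lambda(\omega,V)}, \tag{1.2}$$

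where $c,C>0$ depend only on the box and on $\omega_0$. The infimum is over all submerged hulls $B$ in the box. The lower bound holds for every volume. It comes from an estimate which is valid for each hull outside a small set of speeds (Theorem 4.2), and which is uniform as the hull approaches the surface.

In Michell's theory, the infimum is a positive constant times $V^2$. Thus (1.2) shows that general shapes beat thin ships by a factor which is unbounded as $V\to0$, but smaller than every negative power of $V$.

Two further results are obtained along the way. First, every submerged hull satisfies

$$\int_0^\infty R_{wave}\,\frac{dU}{U}\ \ge\ \frac\pi4\,g\,(M_N-M_D), \tag{1.3}$$

where $M_N$ and $M_D$ are its surge added masses under a rigid lid and under a surface of zero potential (Theorem 3.5). Secondly, if the box does not touch the surface, the number of waveless speeds in a compact range is bounded independently of the hull (Theorem 4.3). In such a box, the dependence on $V$ in (1.2) holds for every compactly supported distribution with infinite support.

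Herglotz functions of the *frequency* are a classical source of physical bounds [16, 2, 3], and they appear in seakeeping through the Kramers–Kronig relations [10]. The radiation condition for a moving ship does not give this structure with respect to the *speed*. Our main idea is to change the radiation condition for half of the wave directions. This produces an unphysical virtual mass which is a Herglotz function of $U^2$, and whose imaginary part is controlled by the physical resistance. We then use a weak-type estimate, much as in Anderson localization [1]. The upper bound borrows Chebyshev polynomials from antenna design [7].

We consider the wave resistance alone, for a flow without circulation, and we do not require the hull to be connected. We do not identify the best constants in (1.2), nor claim that the infimum is attained. Surface-piercing hulls are not treated. They require supplementary conditions at the waterline, and in two dimensions some of these make the resistance vanish altogether [12].

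The problem is stated in Section 2. The virtual mass is studied in Section 3, where (1.3) is proved. Section 4 contains the lower bounds, and Section 5 the construction which matches them. Two lemmas on analytic functions are proved in Appendix A.

## 2. The optimal design problem

### 2.1. The Neumann–Kelvin wave resistance

The coordinates $X=(x,y,z)$ move with the hull, which advances at speed $U$ in the direction of increasing $x$. The $z$-axis points downward, and $\mathbb R^3_+=\{z>0\}$. The density of the water is $\rho$ and the gravity is $g$. We write $\alpha=g/U^2$ and $\beta=1/\alpha$.

A *hull* is a compact set $B\subset\mathbb R^3_+$ which is the closure of a nonempty Lipschitz open set, and such that $\Omega=\mathbb R^3_+\setminus B$ is connected. Its volume is $V=|B|$.

For $k=(k_1,k_2)=\kappa(\cos\theta,\sin\theta)$, we set

$$e_k=e_{\kappa,\theta}=e^{-\kappa(z+ix\cos\theta+iy\sin\theta)},\qquad t=\kappa\cos^2\theta,\qquad dm=\frac{dk}{4\pi^2\kappa}=\frac{d\kappa\,d\theta}{4\pi^2}.$$

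Let $G_D$ be the Dirichlet Green function of $-\Delta$ in $\mathbb R^3_+$. The Kelvin source [11, 19] is the real kernel

$$G_\alpha(X,X')=G_D(X,X')+\int_{\mathbb R^2}\frac{\overline{e_k(X)}\,e_k(X')}{1-(\beta+i0\,\mathrm{sign}\,k_1)\,t}\,dm(k). \tag{2.1}$$

It satisfies $\partial_{xx}G_\alpha=\alpha\,\partial_zG_\alpha$ on $z=0$, and it has no waves upstream. We use the same symbols for kernels and for the corresponding integral operators.

The velocity potential is $U(\phi-x)$. We extend $\phi$ inside $B$ as a function in $H^1_{loc}(\mathbb R^3_+)$. The Neumann–Kelvin problem reads

$$\begin{cases}\displaystyle\int_\Omega\nabla(\phi-x)\cdot\nabla\psi=0\quad\text{for all }\psi\in C_c^\infty(\mathbb R^3_+),\\[2mm] \phi=G_\alpha\sigma,\quad\text{where }\sigma=-\Delta\phi.\end{cases} \tag{2.2}$$

The first line says that $\phi$ is harmonic in $\Omega$ and that $\partial B$ is impermeable. In particular, $\sigma$ is supported in $B$. The second line is Green's representation formula, which contains the free surface condition and the radiation condition.

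The wave resistance is given by the formula of Havelock and Kochin [11, 19],

$$R_{wave}(B,\alpha)=\frac{\rho g\alpha}{4\pi}\int_0^{2\pi}\big|\sigma(e_{\alpha\sec^2\theta,\,\theta})\big|^2\,|\sec\theta|^3\,d\theta. \tag{2.3}$$

Neither (2.2) nor (2.3) depends on the extension of $\phi$. If (2.2) has several solutions (real or complex), we take the infimum of (2.3), and if it has none we set $R_{wave}=+\infty$. This happens for at most countably many speeds (Remark 3.1). The hull is *waveless* at $\alpha$ if $R_{wave}(B,\alpha)=0$.

**Remark 2.1.** For a thin hull $|y|\le f(x,z)$, Michell's approximation is $\sigma=-2\,\partial_xf\,\delta(y)$. With this choice and $\lambda=\sec\theta$, formula (2.3) becomes the functional of [20].

### 2.2. The robust problem

The bounding box is a nonempty bounded open set $Q\subset\mathbb R^3_+$, whose closure may meet the surface. We choose the unit of length so that $Q\subset\{|X|<1\}$, and we treat lengths as pure numbers. In particular, $V\le2\pi/3<3$.

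As in [20], the Kelvin wave number is a positive random variable $\nu$. We study

$$\mathcal E(V)=\inf\big\{\mathbb E\,[R_{wave}(B,\nu)]\ :\ B\subset Q\text{ is a hull and }|B|=V\big\}. \tag{2.4}$$

The letters $c$ and $C$ denote positive constants which may change from line to line.

## 3. The virtual mass as a function of the speed

### 3.1. Functional setting

We denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the inner product and the norm of $L^2(\mathbb R^3_+;\mathbb C^3)$. The dot product is bilinear. Let $\dot H^1_0$ be the completion of $C_c^\infty(\mathbb R^3_+)$ for $\|\nabla\psi\|$. Let $\mathcal S$ be the space of divergence-free fields in $L^2$, with no condition on $z=0$, so that $\mathcal S=(\nabla\dot H^1_0)^\perp$. For a hull $B$, we set

$$\mathcal K=\{q\in\mathcal S\ :\ q=\nabla\psi+w,\ \ \psi\in\dot H^1_0,\ \ w\in L^2,\ \ w=0\text{ in }\Omega\}.$$

Since $\Omega$ is connected and Lipschitz, the Poincaré inequality and the extension theorem show that the fields $\nabla\psi+w$ form a closed space. Hence $\mathcal K$ is the orthogonal complement in $\mathcal S$ of the fields of $\mathcal S$ which vanish on $B$. An element of $\mathcal K$ is therefore determined by its restriction to $B$, and it has the least norm among the fields of $\mathcal S$ with this restriction.

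Let $v$ be harmonic in a bounded convex open set $\mathcal N\subset\mathbb R^3$ which contains $B$. Fix $X_*\in\mathcal N$ and a cutoff $\chi\in C_c^\infty(\mathcal N)$ equal to $1$ near $B$. The field

$$j_0=\operatorname{curl}(\chi\mathbf a),\qquad\mathbf a(X)=\int_0^1\tau\,\nabla v\big(X_*+\tau(X-X_*)\big)\times(X-X_*)\,d\tau, \tag{3.1}$$

is divergence-free and equals $\nabla v$ on $B$. We denote by $Jv$ its orthogonal projection on $\mathcal K$. This is the element of $\mathcal K$ which equals $\nabla v$ on $B$. We have $\|Jx\|^2\ge V$ and

$$\|Jv\|\le C\sup_{\mathcal N}|\nabla v|,\qquad\int q\cdot Jv=\int w\cdot\nabla v\quad\text{for }q=\nabla\psi+w\in\mathcal K, \tag{3.2}$$

where $C$ depends only on $\mathcal N$ and $\chi$. We write $\hat q(k)=\hat q(\kappa,\theta)=\int q\cdot Je_{\kappa,\theta}$.

For $\operatorname{Im}\zeta>0$ or $\zeta\le0$, we define operators on $\mathcal K$ by

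$$\mathcal G_\pm(\zeta)q=\int_{\pm\cos\theta>0}\int_0^\infty\frac{\hat q(\kappa,\theta)\,Je_{\kappa,\theta+\pi}}{1-\zeta\kappa\cos^2\theta}\,\frac{d\kappa\,d\theta}{4\pi^2},\qquad\mathcal G=\mathcal G_++\mathcal G_-.$$

The numerator is a rank one operator which is entire in $\kappa$, and which is self-adjoint and nonnegative for real $\kappa$.

Choose $\mathcal N$ with closure in $\mathbb R^3_+$. For some small $\delta>0$, (3.2) gives $\|Je_{\kappa,\theta}\|\le C|\kappa|e^{-c|\kappa|}$ when $|\arg\kappa|\le\delta$. We may therefore rotate the path of integration to the ray $\arg\kappa=\delta$. This extends $\mathcal G_\pm$ analytically to the sector

$$\Sigma=\{\zeta\ne0\ :\ -\delta/2<\arg\zeta<\pi+\delta/2\}.$$

On the ray, the denominator has modulus at least $\sin(\delta/2)$. The trace norm thus satisfies

$$\|\mathcal G_\pm(\zeta)\|_1\le\frac{C}{\sin(\delta/2)}\int_{\arg\kappa=\delta}\sup_\theta\|Je_{\kappa,\theta}\|^2\,|d\kappa|,\qquad\zeta\in\Sigma. \tag{3.3}$$

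By dominated convergence, $\mathcal G_\pm$ is continuous at $0$ and tends to $0$ at infinity.

For $\beta=1/\alpha>0$, let $\mathcal D_\pm=(\mathcal G_\pm(\beta)-\mathcal G_\pm(\beta)^*)/2i$. Plemelj's formula in the variable $t$ gives

$$|q|_\pm^2:=\langle\mathcal D_\pm q,q\rangle=\frac{\alpha}{4\pi}\int_{\pm\cos\theta>0}|\hat q(\alpha\sec^2\theta,\theta)|^2\sec^2\theta\,d\theta. \tag{3.4}$$

The sign prescription in (2.1) corresponds to the operator

$$\mathcal M_\alpha=\mathcal G_+(\beta)+\mathcal G_-(\beta)^*=\mathcal G(\beta)-2i\mathcal D_-.$$

**Lemma 3.1.** *Each solution of (2.2) gives a solution $q\in\mathcal K$ of*

$$q=Jx+\mathcal M_\alpha q, \tag{3.5}$$

*and conversely. They are related by $\sigma(e_k)=-\hat q(k)$.*

*Proof.* Let $\phi$ solve (2.2) and set $w=1_B\nabla(x-\phi)$. The first line of (2.2) says that $\sigma=\operatorname{div}w$. Write $\phi=\psi+h$, where $\psi=G_D\sigma\in\dot H^1_0$ and $h$ is harmonic in $\mathbb R^3_+$. The field $q=\nabla\psi+w$ belongs to $\mathcal K$ and equals $\nabla(x-h)$ on $B$, so $q=Jx-Jh$. By (3.2), $\sigma(e_k)=-\hat q(k)$. Then (2.1) gives $Jh=-\mathcal M_\alpha q$.

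Conversely, let $q=\nabla\psi+w$ solve (3.5). Set $\sigma=\operatorname{div}w$ and $\phi=G_\alpha\sigma=\psi+h$. As above, $Jh=-\mathcal M_\alpha q$, so $q=J(x-h)$. The field $q-\nabla(x-h)$ is divergence-free, vanishes on $B$ and equals $\nabla(\phi-x)$ in $\Omega$. This is the first line of (2.2). □

**Remark 3.1.** The same proof applies to the rigid lid problem ($\beta=0$, operator $\mathcal G(0)$) and to the problem with $\phi=0$ on $z=0$ (kernel $G_D$, operator $0$). In both cases $\phi$ has finite energy, and testing the equation with $\phi$ gives

$$\langle q,Jx\rangle=V-\int_B\partial_x\phi=V+\int_\Omega|\nabla\phi|^2. \tag{3.6}$$

The *added masses* $M_N$ and $M_D$ are the values of $\rho\int_\Omega|\nabla\phi|^2$ for these two problems.

If $q=\mathcal G(0)q$, the corresponding potential solves the homogeneous Neumann problem and vanishes in $\Omega$. Then $\hat q=0$ and $q=0$. Hence $I-\mathcal G(0)$ is invertible. Since $\mathcal M_\alpha$ is analytic in $\beta$ and tends to $\mathcal G(0)$ as $\beta\to0$, the analytic Fredholm theorem recovers a known fact [11]: (3.5) is uniquely solvable outside a discrete set of speeds. In particular, $R_{wave}(B,\cdot)$ is a Borel function.

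### 3.2. Complex speeds

We now replace $\mathcal M_\alpha$ by $\mathcal G$. Whenever the inverse exists, we set

$$\mathcal R(\zeta)=(I-\mathcal G(\zeta))^{-1},\qquad p(\zeta)=\mathcal R(\zeta)Jx,\qquad A(\zeta)=\langle p(\zeta),Jx\rangle.$$

In view of (3.6), we call $A$ the *virtual mass*. A *Herglotz function* is an analytic function on the upper half plane with nonnegative imaginary part.

**Lemma 3.2.** *The operator $\mathcal R(\zeta)$ exists for $\operatorname{Im}\zeta>0$ and for $\zeta\le0$, and it is meromorphic in $\Sigma$. For each $u\in\mathcal K$, $\langle\mathcal R(\cdot)u,u\rangle$ is a Herglotz function.*

*Moreover, let $\mathcal N\supset\overline Q$ be a bounded convex open subset of $\mathbb R^3$. There is a constant $C=C(Q,\mathcal N)$ such that, for every hull $B\subset Q$, every $v$ harmonic in $\mathcal N$ and every $b>0$,*

$$\|Jv\|^2\le\big|\langle\mathcal R(ib)Jv,Jv\rangle\big|\le C\Big(1+\frac1b\Big)\sup_{\mathcal N}|\nabla v|^2. \tag{3.7}$$

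*Proof.* For $j\in L^2$, let $\mathcal Fj$ be its Fourier transform in $(x,y)$, and set

$$Tj(k)=-\int_0^\infty\mathcal Fj(k,z)\cdot(ik_1,ik_2,\kappa)\,e^{-\kappa z}\,dz.$$

For compactly supported $j$, this is $\int j\cdot\nabla e_k$. We have $\int_0^\infty2\kappa^2e^{-2\kappa z}dz=\kappa$. Plancherel's theorem then shows that $T$ is bounded from $L^2$ to $L^2(dm)$, with $TT^*=I$. So $S=I-T^*T$ is an orthogonal projection. Since $T$ vanishes on $\nabla\dot H^1_0$, (3.2) gives $Tq=\hat q$ for $q\in\mathcal K$. Consequently, for $q,q'\in\mathcal K$,

$$\langle(I-\mathcal G(\zeta))q,q'\rangle=\langle Sq,Sq'\rangle+\int\mu_\zeta\,Tq\,\overline{Tq'}\,dm,\qquad\mu_\zeta=\frac{-\zeta t}{1-\zeta t}. \tag{3.8}$$

Almost everywhere, $\operatorname{Im}\mu_\zeta<0$ if $\operatorname{Im}\zeta>0$, and $\mu_\zeta>0$ if $\zeta<0$. In both cases, $q=\mathcal G(\zeta)q$ implies $Tq=0$, and then $q=0$. The first claims follow from the analytic Fredholm theorem, Remark 3.1 and the identity

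$$\operatorname{Im}\langle\mathcal Ru,u\rangle=\operatorname{Im}\langle\mathcal G\mathcal Ru,\mathcal Ru\rangle. \tag{3.9}$$

Now let $\zeta=ib$ and $q=\mathcal R(ib)Jv$. With $\tau=bt$, we have $\mu_\zeta=(\tau^2-i\tau)/(1+\tau^2)$. Therefore

$$|\mu_\zeta|^2=\operatorname{Re}\mu_\zeta,\qquad\operatorname{Re}\mu_\zeta-\operatorname{Im}\mu_\zeta\ge\frac{\tau}{1+\tau}.$$

The first relation and (3.8) give

$$\|Jv\|^2\le\|Sq\|^2+\int|\mu_\zeta|^2|Tq|^2dm=\operatorname{Re}\langle Jv,q\rangle,$$

which proves the lower bound in (3.7). The second relation gives

$$E:=\|Sq\|^2+\int\frac{\tau}{1+\tau}|Tq|^2dm\le\sqrt2\,|\langle Jv,q\rangle|. \tag{3.10}$$

Take $j_0$ as in (3.1), with $\chi=1$ near $\overline Q$. Set $j=j_0-j_0(\cdot-Le_x)$, where $L=\operatorname{diam}\mathcal N$ and $e_x=(1,0,0)$. Then $j\in\mathcal S$ and $j=\nabla v$ on $B$, so $\langle q,Jv\rangle=\langle q,j\rangle$. By the divergence theorem, $-Tj_0$ is the Fourier transform of the vertical component of $j_0$ on $z=0$. Also $Tj=(1-e^{-iLk_1})Tj_0$ and $t\kappa=k_1^2$. Hence

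$$\int\frac{|Tj|^2}{t}\,dm\le L^2\int_{z=0}|j_0|^2\le C\sup_{\mathcal N}|\nabla v|^2.$$

By the Cauchy–Schwarz inequality,

$$|\langle q,Jv\rangle|^2\le E\Big(\|j\|^2+\frac1b\int\frac{|Tj|^2}{t}dm\Big)\le CE\Big(1+\frac1b\Big)\sup_{\mathcal N}|\nabla v|^2.$$

We conclude with (3.10). □

We say that $\beta>0$ is *regular* if $\mathcal R(\beta)$ exists. The other values form a discrete subset of $(0,+\infty)$.

### 3.3. Comparison with the wave resistance

The next lemma relates the waves to the total dipole moment, as in Krein's argument. For $\lambda\in\mathbb C$, we set

$$E_\lambda(X)=e^{-\alpha\lambda^2z-i\alpha\lambda x}\cos\big(\alpha\lambda\sqrt{\lambda^2-1}\,y\big).$$

This function is harmonic in $X$ and entire in $\lambda$.

**Lemma 3.3.** *For $q\in\mathcal K$, the entire function $F_q(\lambda)=\int q\cdot JE_\lambda$ satisfies*

$$F_q'(0)=-i\alpha\langle q,Jx\rangle,\qquad|q|_+^2+|q|_-^2\ge\frac{\alpha}{2\pi}\int_{\mathbb R\setminus[-1,1]}|F_q|^2\,d\lambda. \tag{3.11}$$

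*In particular, $\langle q,Jx\rangle=0$ whenever $|q|_+=|q|_-=0$.*

*Proof.* The first formula follows from $E_\lambda=1-i\alpha\lambda x+O(\lambda^2)$. If $\lambda=\sec\theta$ with $0<\theta<\pi$, then $F_q(\lambda)$ is the mean of the two values $\hat q(\alpha\sec^2\theta,\pm\theta)$, and $d\lambda\le\sec^2\theta\,d\theta$. The inequality thus follows from (3.4). If its left-hand side vanishes, then $F_q\equiv0$. □

**Proposition 3.4.** *The function $A$ has no pole on $(0,+\infty)$. If $\beta=1/\alpha$ is regular and $p=p(\beta)$, then*

$$R_{wave}(B,\alpha)\ \ge\ \frac{\rho g}{2}\big(|p|_+^2+|p|_-^2\big)=\frac{\rho g}{2}\operatorname{Im}A(\beta). \tag{3.12}$$

*Proof.* A real pole of a Herglotz function is simple. By polarization, the poles of $\mathcal R$ on $(0,+\infty)$ are simple. Let $u$ be the residue of $p$ at such a pole $\beta$. Then $u=\mathcal G(\beta)u$, and taking the imaginary part of the inner product with $u$ gives $|u|_+=|u|_-=0$. By Lemma 3.3, the residue $\langle u,Jx\rangle$ of $A$ vanishes.

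Now let $\beta$ be regular. The equality in (3.12) is (3.9). Let $q$ be any solution of (3.5), and set $u=p-q$. Then

$$u=\mathcal G(\beta)u+2i\mathcal D_-q.$$

The imaginary part of the inner product with $u$ gives

$$0=|u|_+^2+|u|_-^2+2\operatorname{Re}\langle\mathcal D_-q,u\rangle,\qquad\text{that is,}\qquad|u|_+^2+|p|_-^2=|q|_-^2.$$

In particular $|u|_+\le|q|_-$. Hence

$$|p|_+^2+|p|_-^2\le(|q|_++|u|_+)^2+|q|_-^2-|u|_+^2\le(|q|_++|q|_-)^2\le2\big(|q|_+^2+|q|_-^2\big).$$

Since $|\sec\theta|\ge1$, the resistance (2.3) is at least $\rho g(|q|_+^2+|q|_-^2)$. □

We can now prove (1.3).

**Theorem 3.5.** *For every hull $B$,*

$$\int_0^\infty R_{wave}(B,g/U^2)\,\frac{dU}{U}\ \ge\ \frac\pi4\,g\,(M_N-M_D)>0.$$

*Proof.* The Herglotz function $A$ is analytic and real on $(-\infty,0)$. By (3.6), its limits at $0$ and at $-\infty$ are $V+M_N/\rho$ and $V+M_D/\rho$. Its Nevanlinna measure $n$ is supported in $[0,+\infty)$, and for some $c_0\ge0$ we have

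$$A'(\zeta)=c_0+\int\frac{dn(\beta)}{(\beta-\zeta)^2},\qquad\zeta<0.$$

We integrate over $(-\infty,0)$. The result is finite, so $c_0=0$ and $n(\{0\})=0$, and we obtain $(M_N-M_D)/\rho=\int dn/\beta$. By Proposition 3.4, $dn=\pi^{-1}\operatorname{Im}A(\beta)\,d\beta$ on $(0,+\infty)$. The first inequality now follows from (3.12) and $dU/U=d\beta/(2\beta)$.

If $n=0$, then Lemma 3.3 gives $A(\beta)=0$ at every regular $\beta$. So $A\equiv0$, which contradicts (3.7). □

## 4. Lower bounds for a random speed

### 4.1. A general bounding box

Throughout this subsection, $\omega_0>0$ is fixed and the constants depend only on $\omega_0$. We first show that a hull with a nonzero virtual mass must make waves.

**Proposition 4.1.** *Let $B\subset\{|X|<1\}$ be a hull and let $\alpha\ge\omega_0$, with $\beta=1/\alpha$ regular. Assume that $0<\gamma\le N$, that $|A(\beta)|\ge\gamma$, and that*

$$\Big|\int p(\beta)\cdot Jv\Big|\le N\sup_{|X|\le3}|v|\quad\text{for all }v\text{ harmonic in }\mathbb R^3. \tag{4.1}$$

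*Then*

$$R_{wave}(B,\alpha)\ge\rho g\,\gamma^2\exp\Big(-C\big(\alpha+\sqrt{\alpha\log(N/\gamma)}\big)\Big).$$

*Proof.* Let $a=\alpha\max(9,1/\omega_0)\ge1$. For $|X|\le3$, we have $|E_\lambda(X)|\le e^{a(1+|\lambda|^2)}$. So $F=F_{p(\beta)}$ satisfies

$$|F(\lambda)|\le Ne^ae^{a|\lambda|^2},\qquad|F'(0)|\ge\alpha\gamma.$$

We apply Lemma A.2, and then (3.11) and (3.12). Powers of $\alpha$ and constant factors are absorbed in $e^{-C\alpha}$. □

Recall that $\Lambda$ is defined by (1.1).

**Theorem 4.2.** *There is a constant $C=C(\omega_0)$ with the following property. Let $B\subset\{|X|<1\}$ be a hull of volume $V$, let $\omega\ge\omega_0$ and let $0<s\le1$. Then*

$$R_{wave}(B,\alpha)\ge\rho g\,(sV)^2e^{-C\Lambda(\omega,sV)}$$

*for all $\alpha\in[\omega,2\omega]$ outside a set of Lebesgue measure at most $s\omega$.*

*Proof.* Let $b=1/\omega$. On the interval $[\omega,2\omega]$, we have $|d\alpha|\le4\omega^2|d\beta|$. By Lemma A.1, every Herglotz function $\Phi$ satisfies

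$$\big|\{\alpha\in[\omega,2\omega]:|\Phi(1/\alpha)|>\tau\}\big|\le32\pi\,\omega\,|\Phi(ib)|/\tau. \tag{4.2}$$

We use Lemma 3.2 with the unit half ball as the box and with $\mathcal N=\{|X|<2\}$. By (3.7), $|A(ib)|\ge\|Jx\|^2\ge V$. We apply (4.2) to the Herglotz function $-1/A$. This shows that $|A(\beta)|\ge sV$ outside a set of measure at most $Cs\omega$.

Next, let $(Y_l)_{l\ge1}$ be the real nonconstant solid spherical harmonics, orthonormal for the normalized measure on $\{|X|=3\}$. Set $\gamma_l=\sup_{\mathcal N}|\nabla Y_l|$. These numbers decay geometrically with the degree, so $\sum_l\gamma_l^{1/2}<+\infty$. By polarization,

$$\langle p(\zeta),JY_l\rangle=\frac{\gamma_l}{4}\sum_{r=0}^3i^r\langle\mathcal R(\zeta)Jv_r,Jv_r\rangle,\qquad v_r=x+i^rY_l/\gamma_l.$$

By Lemma 3.2, each of the four inner products is a Herglotz function whose modulus at $ib$ is at most $C\omega$. We apply (4.2) with $\tau=\omega/(s\gamma_l^{1/2})$. We obtain

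$$|\langle p(\beta),JY_l\rangle|\le\omega\gamma_l^{1/2}/s$$

outside a set of measure at most $Cs\omega\gamma_l^{1/2}$. The union of these sets has measure at most $Cs\omega$.

The coefficients of a harmonic function $v$ on the $Y_l$ are bounded by $\sup_{|X|\le3}|v|$, and its expansion converges in $C^1(\overline{\mathcal N})$. Outside the union above, (4.1) therefore holds with $N=C\omega/s$.

We apply Proposition 4.1 with $\gamma=sV$, noting that

$$\log(N/\gamma)\le C\omega+2\log\frac{3}{sV}.$$

This proves the estimate outside a set of measure at most $C_1s\omega$, with $C_1\ge1$. It remains to replace $s$ by $s/C_1$ and to increase $C$. □

**Remark 4.1.** For a thin ship with $f\ge0$ supported in the unit half disc and $2\int f=V$, we may apply Lemma A.2 to $F(\lambda)=2\int f\,\partial_xE_\lambda(x,0,z)\,dxdz$. Here $|F'(0)|=\alpha V$ at every speed, and $|F(\lambda)|\le Ve^{C\alpha(1+|\lambda|^2)}$. So Michell's resistance is at least $\rho gV^2e^{-C\alpha}$, which is a quantitative form of Krein's theorem. The square root in $\Lambda$ has no counterpart in thin-ship theory.

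### 4.2. A submerged bounding box

When the box does not touch the surface, the distribution of the speed need not have a density.

**Theorem 4.3.** *Assume that $\overline Q\subset\mathbb R^3_+$, and let $\mathcal I\subset(0,+\infty)$ be a compact interval. There is an integer $n_0=n_0(Q,\mathcal I)$ such that:*

1. *no hull $B\subset Q$ is waveless at more than $n_0$ values of $\alpha\in\mathcal I$;*
2. *if the support of the distribution of $\nu$ is contained in $\mathcal I$ and has more than $n_0$ points, then every hull $B\subset Q$ of volume $V$ satisfies*
$$\mathbb E\,[R_{wave}(B,\nu)]\ge\rho gV^2e^{-C\sqrt{\log(3/V)}},$$
*where $C$ depends only on $Q$ and on the distribution.*

*Proof.* We fix a bounded convex open set $\mathcal N\supset\overline Q$ with closure in $\mathbb R^3_+$. Then the sector $\Sigma$ and the bound (3.3) can be chosen independently of $B$. Let $D(\zeta)=\det(I-\mathcal G(\zeta))$.

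For a trace class operator $K$, both $|\det(I+K)|$ and $\|\det(I+K)(I+K)^{-1}\|$ are at most $e^{\|K\|_1}$ [8, Chapters IV and V]. Hence $|D|\le C$ and $\|D\mathcal R\|\le C$ in $\Sigma$.

At $\zeta=i$, we have $1/D=\det(I+\mathcal G+\mathcal G\mathcal R\mathcal G)$ and

$$\|\mathcal G\mathcal R\mathcal G\|_1\le\iint\big|\langle\mathcal R\,J\bar e_k,J\bar e_{k'}\rangle\big|\,\|Je_k\|\,\|Je_{k'}\|\,dm(k)\,dm(k').$$

By (3.7) and polarization, the right-hand side is bounded independently of $B$. Thus $|D(i)|\ge c$. Using (3.7) again, we see that $\Phi=DA/\|Jx\|^2$ belongs to the family

$$\mathcal P=\{\Phi\text{ analytic in }\Sigma\ :\ |\Phi|\le C,\ |\Phi(i)|\ge c\},$$

which depends only on $Q$. By Montel's theorem, $\mathcal P$ is compact. By Hurwitz's theorem, there is an integer $n_0$ such that each element of $\mathcal P$ vanishes at no more than $n_0$ points $1/\alpha$ with $\alpha\in\mathcal I$.

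Since $A$ has no pole, $\Phi(\beta)\ne0$ implies that $\beta$ is regular and that $A(\beta)\ne0$. Then $R_{wave}>0$, by Lemma 3.3 and (3.12). This proves the first claim.

Under the assumptions of the second claim, the map $\Phi\mapsto\mathbb E|\Phi(1/\nu)|$ is continuous and positive on $\mathcal P$. It therefore has a positive minimum. Since $|\Phi|\le C$, there is a constant $c_1>0$, independent of $B$, such that $|\Phi(1/\nu)|\ge c_1$ with probability at least $c_1$. On this event, with $\beta=1/\nu$,

$$|A(\beta)|\ge c_1\frac{\|Jx\|^2}{|D(\beta)|}\ge cV,\qquad\|p(\beta)\|\le C\frac{\|Jx\|}{|D(\beta)|}\le C\frac{|A(\beta)|}{\sqrt V}.$$

We apply Proposition 4.1 with $\gamma=|A(\beta)|$ and $N=C\gamma/\sqrt V$. Constant factors are absorbed in the exponential, because $\log(3/V)\ge\log(9/2\pi)>0$. □

## 5. Hulls which reach the lower bound

### 5.1. A ball surrounded by vanes

A thin vane which is slightly tilted carries a vertical dipole of either sign, and it has almost no volume. We use many such vanes to cancel most of the waves of a ball, at all speeds below a given one.

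**Theorem 5.1.** *For each box $Q$ and each $\omega_0>0$, there are constants $c,V_0>0$ with the following property. For all $\omega\ge\omega_0$ and $0<V\le V_0$, there is a hull $B\subset Q$ of volume $V$ such that (3.5) is uniquely solvable at every speed and*

$$R_{wave}(B,\alpha)\le\rho gV^2e^{-c\Lambda(\omega,V)}\quad\text{for all }\alpha\ge\omega.$$

*Proof.* The constants depend only on $Q$ and $\omega_0$, and $V$ is small. Let $Q_0\subset Q$ be a closed ball of radius $2r_0$, whose center $X_0$ has depth $d\ge4r_0$. Let $\Gamma$ be the concentric sphere of radius $r_0$. For $v$ harmonic near $Q_0$, we write $[v]=\sup_{Q_0}(|\nabla v|+|\nabla^2v|)$. For real $\kappa>0$,

$$[e_k]\le C(\kappa+\kappa^2)e^{-\kappa d/2}.$$

*Step 1: a polynomial.* Let $n\ge1$ and $L=16/d$. We claim that there is a real polynomial $P=\sum_{l=0}^nP_l\kappa^l$ such that

$$P(0)=1,\qquad|P_l|\le\frac{15^n}{l!},\qquad|P(\kappa)|\le2e^{-\frac12\sqrt{dn\omega}}\,e^{\kappa d/2}\quad\text{for }\kappa\ge\omega. \tag{5.1}$$

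If $Ln<2\omega$, then $P=1$ is suitable. Otherwise, let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, and set

$$P(\kappa)=\frac{\mathsf T_n(\ell(\kappa))}{\mathsf T_n(\ell(0))},\qquad\ell(\kappa)=\frac{Ln+\omega-2\kappa}{Ln-\omega}.$$

The denominator is at least $1$, and also at least $\frac12e^{2\sqrt{n\omega/L}}$. The numerator has modulus at most $1$ on $[\omega,Ln]$. For $\kappa\ge Ln$, its modulus is at most

$$(2|\ell(\kappa)|)^n\le\Big(\frac{8\kappa}{Ln}\Big)^n\le e^{\kappa d/2}.$$

On the circle $|\kappa|=Ln$, we have $|\ell|\le7$, so $|P|\le15^n$. Cauchy's estimates give the bound on $P_l$, because $(Ln)^l\ge l!$ for $l\le n$.

*Step 2: an array of dipoles.* We apply Poisson's formula on $\Gamma$ to $\partial_zv$. The derivatives of order $l$ of the Poisson kernel at the center are bounded by $C^{l+1}l!$. By (5.1), there is a real function $f$ on $\Gamma$ such that

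$$P(-\partial_z)\partial_xv(X_0)=\partial_xv(X_0)+\int_\Gamma f\,\partial_zv\,dS,\qquad|f|\le C_2^{\,n},$$

for all $v$ harmonic near $Q_0$. Here $C_2\ge2$ depends only on $Q$. We take for $n$ the largest integer such that $C_2^{\,n}\le V^{-0.005}$. Then $n\ge c\log(3/V)$.

Let $X_1,\dots,X_N$ be a maximal $V^{0.01}$-separated subset of $\Gamma$, so that $N\le CV^{-0.02}$. Let $c_i$ be the integral of $f$ over the Voronoi cell of $X_i$. Then $\sum|c_i|\le CV^{-0.005}$. The functional

$$\mathcal L(v)=\partial_xv(X_0)+\sum_{i=1}^Nc_i\,\partial_zv(X_i)$$

differs from $P(-\partial_z)\partial_xv(X_0)$ by at most $CV^{0.005}[v]$. Since $-\partial_ze_k=\kappa e_k$, we deduce from (5.1) that

$$|\mathcal L(e_k)|\le C\big(e^{-c\sqrt{n\omega}}+V^{0.005}\big)(\kappa+\kappa^2)e^{-\kappa d/2}\quad\text{for }\kappa\ge\omega. \tag{5.2}$$

*Step 3: the hull.* Let $B_0$ be the ball with center $X_0$ and volume $V-V^2$. For $1\le i\le N$, let $B_i$ be the oblate spheroid with center $X_i$, equatorial radius $a=V^{1/4}$, volume $V^2/N$ and axis $n_i=(\sin\vartheta_i,0,\cos\vartheta_i)$. The angles are chosen below. The balls of radius $2a$ about $X_0,\dots,X_N$ are disjoint and contained in $Q_0$. So $B=\bigcup_{i=0}^NB_i$ is a hull of volume $V$.

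We recall the classical solution for an ellipsoid $B_i$ (see, e.g., [15]). Let $\mathbf b$ be a constant vector, and let $\psi$ be the decaying solution of $-\Delta\psi=\operatorname{div}(1_{B_i}\mathbf b)$ in $\mathbb R^3$. Then $\nabla\psi=-\mathsf L_i\mathbf b$ in $B_i$, where $\mathsf L_i$ is the depolarization tensor. For a ball, $\mathsf L_i=I/3$. For an oblate spheroid of aspect ratio $\varepsilon\to0$, the two equatorial eigenvalues are equivalent to $\pi\varepsilon/4$, and the trace is $1$.

Consequently, the tensors $\mathsf M_i=|B_i|(I-\mathsf L_i)^{-1}$ have the form

$$\mathsf M_0=\mu_0I,\qquad\mathsf M_i=\mu'I+\mu\,n_i\otimes n_i\quad(i\ge1),$$

where $\mu_0=\frac32(V-V^2)$, $0<\mu'\le2V^2/N$ and $\mu\sim\frac83a^3$. We choose $|\vartheta_i|\le\pi/4$ such that

$$\mu\sin\vartheta_i\cos\vartheta_i=\mu_0c_i.$$

This is possible because $\mu_0|c_i|/\mu\le CV^{0.245}$. We then have $\sum\mu\sin^2\vartheta_i\le CV^{1.24}$. It follows that

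$$\sum_{i=0}^N|\mathsf M_ie_x|\le CV^{0.995},\qquad\Big|\sum_{i=0}^N\mathsf M_ie_x\cdot\nabla v(X_i)-\mu_0\mathcal L(v)\Big|\le CV^{1.24}[v]. \tag{5.3}$$

*Step 4: the interactions are negligible.* Let $\eta=(N+1)a^3\le CV^{0.73}$. Suppose that $u_i$ is harmonic in the ball of radius $2a$ about $X_i$, for $0\le i\le N$. We use (3.1) in each of these balls, with a rescaled cutoff. This shows that the element of $\mathcal K$ which equals $\nabla u_i$ on each $B_i$ has norm at most

$$C\eta^{1/2}\max_i\sup|\nabla u_i|. \tag{5.4}$$

In particular, $\|Jv\|\le C\eta^{1/2}[v]$. By (3.3), $\|\mathcal M_\alpha\|\le C\eta$ for all $\alpha>0$. So (3.5) has a unique solution $q$, and $\|q-Jx\|\le C\eta^{3/2}$.

We define

$$w=\sum_{i=0}^N\frac{1_{B_i}}{|B_i|}\,\mathsf M_ie_x,\qquad\tilde q=w+\nabla(G_D\operatorname{div}w)\in\mathcal K.$$

On $B_i$, we have $\tilde q=e_x+\nabla u_i$, where $u_i$ is the potential of the other bodies and of all the mirror images. These lie at a distance at least $\frac12V^{0.01}$ from the ball of radius $2a$ about $X_i$. In this ball, therefore,

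$$|\nabla u_i|\le CV^{-0.03}\|w\|_{L^1}\le CV^{0.965}.$$

By (5.4), $\|\tilde q-Jx\|\le C\eta^{1/2}V^{0.965}$. Hence

$$\Big|\int(q-\tilde q)\cdot Jv\Big|\le C\big(\eta^2+\eta V^{0.965}\big)[v]\le CV^{1.46}[v].$$

By (3.2), $\int\tilde q\cdot Jv=\int w\cdot\nabla v$. Replacing $\nabla v$ by $\nabla v(X_i)$ on each $B_i$ changes this integral by at most $CaV^{0.995}[v]$. With (5.3), we obtain

$$\Big|\int q\cdot Jv-\mu_0\mathcal L(v)\Big|\le CV^{1.24}[v]. \tag{5.5}$$

*Step 5: conclusion.* By (5.2) and (5.5),

$$|\hat q(k)|\le CV\big(e^{-c\sqrt{n\omega}}+V^{0.005}\big)(\kappa+\kappa^2)e^{-\kappa d/2}\quad\text{for }\kappa\ge\omega.$$

In (2.3), we have $\kappa=\alpha\sec^2\theta\ge\alpha\ge\omega$. Thus

$$R_{wave}(B,\alpha)\le C\rho gV^2e^{-c\omega}\big(e^{-c\sqrt{n\omega}}+V^{0.01}\big)\le C\rho gV^2e^{-c\Lambda(\omega,V)}.$$

The last step uses $n\ge c\log(3/V)$ and $\omega+\log(3/V)\ge2\sqrt{\omega\log(3/V)}$. As $V\to0$, $\Lambda(\omega,V)$ tends to infinity uniformly for $\omega\ge\omega_0$. We may therefore remove the factor $C$ by decreasing $c$ and $V_0$. □

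### 5.2. The least expected wave resistance

We can now state our main result on problem (2.4).

**Theorem 5.2.**

1. *Let $\omega_0>0$ and $K\ge1$. Assume that for some $\omega\ge\omega_0$ we have $\nu\ge\omega$ almost surely and $\mathbb P(\nu\le2\omega)\ge1/2$, and that $\nu$ has a density bounded by $K/\omega$. Then, for $0<V\le V_0$,*
$$\rho gV^2e^{-C\Lambda(\omega,V)}\le\mathcal E(V)\le\rho gV^2e^{-c\Lambda(\omega,V)},$$
*where the positive constants $c$, $C$ and $V_0$ depend only on $Q$, $\omega_0$ and $K$.*

2. *Assume that the distribution of $\nu$ has compact support in $(0,+\infty)$. Assume also either that it has a nonzero absolutely continuous part, or that its support is infinite and $\overline Q\subset\mathbb R^3_+$. Then, for $0<V\le V_0$,*
$$\rho gV^2e^{-C\sqrt{\log(3/V)}}\le\mathcal E(V)\le\rho gV^2e^{-c\sqrt{\log(3/V)}},$$
*where the positive constants $c$, $C$ and $V_0$ depend only on $Q$ and on the distribution.*

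*In both cases, the lower bound holds for all $0<V<|Q|$.*

*Proof.* The upper bounds follow from Theorem 5.1. In the second case, we apply it with $\omega$ equal to the smallest point of the support.

For the first lower bound, we apply Theorem 4.2 with $s=1/(4K)$. The exceptional set has probability at most $1/4$, so the estimate of that theorem holds with probability at least $1/4$. The constant factors are absorbed in $e^{-C\Lambda}$.

Suppose next that the distribution has an absolutely continuous part. Then it dominates a nonzero measure which has a bounded density and is supported in some interval $[\omega,2\omega]$. We apply Theorem 4.2 with $s$ so small that the exceptional set carries at most half of this measure. The remaining case is Theorem 4.3. □

**Remark 5.1.** Let the box be contained in a half ball of radius $r$ centered on the surface, and let $Fr=U_{\max}/\sqrt{gr}$. In physical units, the first statement says that the least expected resistance is $\rho gV^2r^{-3}e^{-E}$, where $E$ is comparable to

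$$Fr^{-2}+Fr^{-1}\sqrt{\log(3r^3/V)}.$$

## Appendix A. Two lemmas on analytic functions

The first lemma is a form of the weak-type inequality of Kolmogorov and Loomis [13]. We include its short proof.

**Lemma A.1.** *Let $\Phi$ be a Herglotz function and let $b,\tau>0$. Its boundary values satisfy*

$$\big|\{\beta\in(0,b):|\Phi(\beta)|>\tau\}\big|\le8\pi b\,|\Phi(ib)|/\tau.$$

*Proof.* The case of a real constant is clear, so we assume that $\operatorname{Im}\Phi>0$. Let $h(w)$ be the harmonic measure of $\mathbb R\setminus[-\tau,\tau]$ at a point $w$ of the upper half plane. The number $1-h(w)$ is the angle under which $[-\tau,\tau]$ is seen from $w$, divided by $\pi$. Hence $h(w)\ge1/2$ for $|w|\ge\tau$, and $h(w)\le2|w|/\tau$ for all $w$.

The bounded harmonic function $h\circ\Phi$ is the Poisson integral of its boundary values. The Poisson kernel at $ib$ is at least $1/(2\pi b)$ on $(0,b)$. If $Z$ is the set in the statement, we obtain $|Z|/(4\pi b)\le h(\Phi(ib))\le2|\Phi(ib)|/\tau$. □

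**Lemma A.2.** *There is an absolute constant $C$ with the following property. Let $a\ge1$ and $0<\gamma\le N$. If $F$ is entire, $|F(\lambda)|\le Ne^{a|\lambda|^2}$ on $\mathbb C$ and $|F'(0)|\ge\gamma$, then*

$$\|F\|_{L^2(\mathbb R\setminus[-1,1])}\ge\gamma\exp\Big(-C\big(a+\sqrt{a\log(N/\gamma)}\big)\Big).$$

*Proof.* Denote the left-hand side by $\eta$. Let $L\ge2$, and let $P$ be the Taylor polynomial of $F$ at $0$ of degree $n=\lceil9aL^2\rceil$. Cauchy's estimates on the circle $|\lambda|=eL$ give

$$|F-P|\le Ne^{8aL^2-n}\le Ne^{-aL^2}\quad\text{on }[-L,L].$$

On an interval of length at least $1$, the maximum of a polynomial of degree $n$ is at most $n+1$ times its $L^2$ norm, as one sees by expanding in Legendre polynomials. Therefore

$$|P(\lambda)|\le M:=(n+1)\big(\eta+\sqrt{2L}\,Ne^{-aL^2}\big)\quad\text{for real }\lambda\text{ with }1\le|\lambda|\le L.$$

Write $P(\lambda)-P(-\lambda)=2\lambda P_1(\lambda^2)$. The polynomial $P_1$ has degree at most $n/2$, it is bounded by $M$ on $[1,L^2]$, and $P_1(0)=F'(0)$. The extremal property of Chebyshev polynomials yields

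$$\gamma\le\Big(\frac{L+1}{L-1}\Big)^{n/2}M\le e^{2n/L}M\le e^{C_1aL}\big(\eta+Ne^{-aL^2}\big),$$

where $C_1$ is an absolute constant. We choose $L=C_1+2+\sqrt{a^{-1}\log(N/\gamma)}$. Then $aL(L-C_1)\ge4+\log(N/\gamma)$, so the term containing $N$ contributes at most $e^{-4}\gamma$. Hence $\eta\ge\frac12\gamma e^{-C_1aL}$. □
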